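# THE OPTIMAL RATE OF RESOLVENT SPLITTING FOR TWO MAXIMAL MONOTONE OPERATORS IN $L_p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<\infty$ and $1/p+1/q=1$. We consider maximal monotone operators $A,B\subset L_p\times L_q$ that are accessible only through the resolvents $(J_p+\lambda A)^{-1}$ and $(J_p+\lambda B)^{-1}$, where $J_px=|x|^{p-2}x$. We construct a method that converges strongly whenever $A+B$ has a zero. After $n$ resolvent evaluations it gives points of the two graphs with residual $O(n^{-\kappa})$, where $\kappa=1$ for $p\le2$ and $\kappa=1/2+1/p$ for $p>2$. The constant depends only on $p$ when a primal-dual solution lies in the unit balls. On this class of problems in $L_p[0,1]$, no deterministic method using these resolvents has a better order. The same results hold for the metric resolvents associated with $J_p$, with $p$ and $q$ interchanged. Thus, for $p\ne2$, exactly one of the two kinds of resolvent allows the Hilbert space rate $1/n$.

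2020 *Mathematics Subject Classification.* 47H05, 47J25, 90C60.

*Key words and phrases.* Splitting method, maximal monotone operator, resolvent, strong convergence, optimal rate.

## 1. Introduction

In what follows, $E=L_p(\mu)$ is a real Lebesgue space over a $\sigma$-finite measure, $1<p<\infty$, and $E^*=L_q(\mu)$. We write $J$ for the normalized duality mapping and $J_px=|x|^{p-2}x=\|x\|^{p-2}Jx$ for the duality mapping with gauge $t^{p-1}$. Given maximal monotone operators $A,B\subset E\times E^*$, we look for a zero of $A+B$, or equivalently for an element of
$$Z=\{(z,w)\in E\times E^*: w\in Az,\ -w\in Bz\}.$$
The accuracy of a pair $(x,a)\in A$, $(y,b)\in B$ is measured by its *residual* $\|x-y\|+\|a+b\|$.

In a Hilbert space, Lions and Mercier [12] solved this problem by means of the two resolvents. Put $R_A=2(I+A)^{-1}-I$. Halpern's iteration [6]
$$s_{n+1}=\tfrac1{n+2}s_0+\tfrac{n+1}{n+2}R_BR_As_n$$
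converges strongly and gives residual $O(1/n)$; see Sabach and Shtern [20], Lieder [11] and Kim [9]. Park and Ryu [18] proved a matching lower bound for nonexpansive mappings.

When $B$ is Lipschitz continuous, one can also use the forward methods of Tseng [22] and of Malitsky and Tam [13]. Nakajo [14] obtained strong convergence of
$$x_{n+1}=(J+\lambda_nA)^{-1}\big(Jx_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})-\alpha_n(Jx_n-Ju)\big)$$
for such $B$, under suitable conditions, in 2-uniformly convex and uniformly smooth spaces. These include $L_p$ for $p\le2$. To treat a general $B$, one would apply this theorem to the primal-dual problem in $E\times E^*$. However, a space and its dual are both 2-uniformly convex only if the space is isomorphic to a Hilbert space [10]. The primal-dual method of Hohage and Homann [7] meets the same obstacle when applied to a sum. Combettes and Nguyen [4] proved strong convergence for general $A$ and $B$ in reflexive spaces, without a rate. Wang and Banerjee [23] obtained ergodic rates for a Bregman splitting method in finite-dimensional convex minimization.

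In this paper we determine the optimal rate in $L_p$ for every $1<p<\infty$. Put
$$p_+=\max\{p,2\},\qquad p_-=\min\{p,2\},\qquad \kappa=\frac12+\frac1{p_+},\qquad \nu=1-\kappa .$$
Using only $(J_p+\lambda A)^{-1}$ and $(J_p+\lambda B)^{-1}$, we obtain strong convergence and residual $O(n^{-\kappa})$ whenever $Z\neq\emptyset$ (Theorem 3.6). No continuity of $B$ and no maximality of $A+B$ is assumed. In $L_p[0,1]$, this worst-case order cannot be improved by a deterministic method using the same resolvents (Theorem 4.1). Hence these resolvents allow the Hilbert space rate exactly when $L_p[0,1]$ is 2-uniformly convex. By duality, metric resolvents allow it exactly when $p\ge2$. The upper bounds are proved for $J_p$; the lower bound also covers $J$.

We use several known ideas. The two resolvents are evaluated in parallel, as in the projective splitting of Eckstein and Svaiter [5], and the residuals are accumulated as in dual averaging [17]. For $p<2$ the essential tool is a potential that couples the primal and dual variables. It was suggested by the Bellman function of Nazarov and Treil [15] and by Sherman's area convexity [21]; see also [8]. The new point is that its curvature can be matched to that of the fixed mapping $J_p$. We pass from averaged estimates to residuals by recursive regularization [1, 3], applied to the dual variable. The lower bound uses a resisting oracle [16]; for proximal oracles in Euclidean spaces, see [24].

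## 2. Preliminaries

The letter $C$ and the symbols $\lesssim$, $\gtrsim$, $\approx$ refer to positive constants depending only on $p$. Constants $C_M$ may also depend on $M$. We put $[s]^\alpha=|s|^\alpha\operatorname{sgn}s$, so that $J_px=[x]^{p-1}$ and $J_qv=[v]^{q-1}=J_p^{-1}v$. Note that $1/\kappa<p_-$.

For $\alpha\in\{p,q\}$ and real $s,h$, let
$$\gamma_\alpha(s,h)=(|s|+|h|)^{\alpha-2}h^2,\qquad \gamma_\alpha(0,0)=0.$$
The quotient $\gamma_\alpha(s,h)/|h|$ increases with $|h|$. Multiplying either argument by a number in $[1/3,3]$ changes $\gamma_\alpha$ by a bounded factor. Also $\gamma_\alpha(s,\theta h)\le\theta^{\min\{\alpha,2\}}\gamma_\alpha(s,h)$ for $0<\theta\le1$.

**Lemma 2.1.** *Let $s,h,t\in\mathbb R$ and $k=[s+h]^{p-1}-[s]^{p-1}$. Then*
$$hk\approx\gamma_p(s,h)\approx\gamma_q([s]^{p-1},k)\approx([s+h]^{p/2}-[s]^{p/2})^2,\tag{1}$$
$$|tk|\le\tfrac12hk+C\gamma_p(s,t).\tag{2}$$

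*Proof.* For fixed $\alpha>0$, the number $|[s+h]^\alpha-[s]^\alpha|$ is comparable to $(|s|+|h|)^{\alpha-1}|h|$. Using this for $\alpha=p-1,\ q-1,\ p/2$ gives (1). Inequality (2) is clear if $|t|\le|h|/2$. Otherwise $|k|\lesssim\gamma_p(s,2t)/|2t|$, and (2) follows again. □

For $x,y\in E$, define
$$D(x,y)=\tfrac1p\|x\|^p-\langle x,J_py\rangle+\tfrac1q\|y\|^p,\qquad d(x,y)=\big\|[x]^{p/2}-[y]^{p/2}\big\|_{L_2}.$$
Then $d$ is a metric and $d(x,0)^2=\|x\|^p$. We have $D(y+h,y)=\int_0^1\langle h,J_p(y+th)-J_py\rangle\,dt$, so (1) gives
$$D(x,y)\approx\langle x-y,J_px-J_py\rangle\approx d(x,y)^2\approx\int\gamma_p(y,x-y)\,d\mu.\tag{3}$$
By Hölder's inequality, with $S=1+\|y\|+\|h\|$,
$$S^{p-p_+}\|h\|^{p_+}\le\int\gamma_p(y,h)\,d\mu\le S^{p-p_-}\|h\|^{p_-}.\tag{4}$$
In particular, $d$ and the norm are uniformly equivalent on bounded sets. The analogues of (3) and (4) hold in $E^*$. They show that for all $M,\tau>0$ there is $c=c(p,M,\tau)>0$ such that
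$$\langle J_qv'-J_qv,\,v'-v\rangle\ge c\,(\|v'-v\|-\tau)\qquad(v,v'\in E^*,\ \|v\|\le M).\tag{5}$$

We use the following classical results; see [2, 19] for (i)–(iii) and [25] for (iv).

**Theorem 2.2.**

(i) *If $A\subset E\times E^*$ is maximal monotone and $\lambda>0$, then $(J_p+\lambda A)^{-1}$ is single valued and defined on all of $E^*$.*

(ii) *A continuous, monotone and coercive mapping of a reflexive space into its dual is onto.*

(iii) *In a reflexive space, the sum of a maximal monotone operator and a bounded skew linear operator is maximal monotone.*

(iv) *If $p\ge2$, then $\|x+h\|^2\le\|x\|^2+2\langle h,Jx\rangle+(p-1)\|h\|^2$ for all $x,h\in E$.*

By (iii), the operator
$$\mathcal M(x,v)=(Ax-v)\times(x-B^{-1}(-v))$$
is maximal monotone on $E\times E^*$. So $Z=\mathcal M^{-1}0$ is closed and convex. If $(x,a)\in A$ and $(y,b)\in B$, then $(a+b,x-y)\in\mathcal M(x,-b)$. Consequently, if the residuals of a bounded sequence of pairs tend to $0$, every weak cluster point of the points $(x,-b)$ belongs to $Z$.

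## 3. A main result

Let $A,B\subset E\times E^*$ be maximal monotone. A *call* to $A$ is the evaluation of $x=(J_p+\lambda A)^{-1}g$ for a chosen $\lambda>0$ and $g\in E^*$. It provides the point $(x,(g-J_px)/\lambda)\in A$. Calls to $B$ are defined in the same way. A *method* chooses each call, and its output $(x,a)\in A$, $(y,b)\in B$, as a deterministic function of the earlier answers. It has no other access to $A$ and $B$. Since $J_p$ is homogeneous, a call to $A(R\,\cdot)$ with $R>0$ is equivalent to a call to $A$.

We first define a potential $\Psi$ and its partial gradients $\xi\in E$ and $\zeta\in E^*$. Let $0<\beta\le1$, $(Q,P)\in E\times E^*$ and $X=J_qP$. If $p\le2$, put $m=(Q^2+X^2)^{1/2}$ pointwise and
$$\Psi(Q,P)=\frac{\|P\|^q+\|m\|^p}{2q},\qquad \xi=\frac{X+[X]^{3-p}m^{p-2}}2,\qquad \zeta=\frac{p-1}2\,m^{p-2}Q,$$
with $\xi=\zeta=0$ where $m=0$. If $p>2$, put
$$\Psi(Q,P)=\frac{\|P\|^q}q+\frac{\beta^{2\nu}}2\|Q\|^2,\qquad \xi=X,\qquad\zeta=\beta^{2\nu}JQ.$$
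In both cases $|X|/2\le|\xi|\le|X|$ and $\Psi(Q,P)\ge\Psi(0,P)=\|P\|^q/q$.

**Lemma 3.1.** *There is $\theta\in(0,1]$, depending only on $p$, with the following property. For $h_1,h_2,t\in E$, put*
$$k_i=J_p(\xi+h_i)-J_p\xi,\qquad e=\langle h_1,k_1\rangle+\langle h_2,k_2\rangle,$$
$$H=\theta(h_2-h_1-t),\qquad G=\theta(k_1+k_2).$$
*Then*
$$\Psi(Q+H,P+G)-\Psi(Q,P)-\langle H,\zeta\rangle-\langle\xi,G\rangle\le\frac\theta2\big(e+\beta+\|t\|^{p_-}\big).$$

*Proof.* Since $\min\{p,q\}>1$, it suffices to bound the left side by $C\theta^{\min\{p,q\}}(e+\beta+\|t\|^{p_-})$ for all $\theta\in(0,1]$.

Let $p>2$. By (3) in $E^*$ and (1), the remainder of $\|P\|^q/q$ is at most $C\int\gamma_q(P,G)\,d\mu\lesssim\theta^qe$. By Theorem 2.2 (iv), the other remainder is at most $C\theta^2\beta^{2\nu}(\|h_1\|^2+\|h_2\|^2+\|t\|^2)$. Since $2\nu=1-2/p$, we have $\beta^{2\nu}\|h_i\|^2\le\beta+\|h_i\|^p\lesssim\beta+e$. This proves the bound.

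Let $p\le2$. We argue pointwise, so all letters now denote real numbers. The function $\psi(Q,P)=(|P|^q+m^p)/(2q)$ is $C^1$, with $\psi_P=\xi$ and $\psi_Q=\zeta$. For $P\ne0$ and $\tau=|X|/m$, differentiation gives
$$\psi_{QQ}=\tfrac{p-1}2m^{p-2}\big(1-(2-p)Q^2/m^2\big)\le m^{p-2},\qquad |\psi_{PQ}|=\tfrac{2-p}2\,\tau^{3-p}|Q|/m\le1,$$
$$\psi_{PP}=\tfrac{q-1}2|P|^{q-2}\big(1+(3-p)\tau^{2-p}-(2-p)\tau^{4-p}\big)\le2q|P|^{q-2}.$$
Split the remainder of $\psi$ into the remainder in $Q$ alone, the remainder in $P$ alone, and the mixed second difference. The first is at most
$$|H|\,\Big|\int_Q^{Q+H}(s^2+X^2)^{(p-2)/2}ds\Big|\lesssim\min\{|X|^{p-2}H^2,\ |H|^p\}\lesssim\gamma_p(X,H).$$
The second is at most $C\gamma_q(P,G)$, and the third is at most $|HG|$. By continuity these three bounds also hold for $P=0$. As $|X|/2\le|\xi|\le|X|$, the whole remainder is at most
$$C\big(\gamma_p(\xi,H)+\gamma_q([\xi]^{p-1},G)+|HG|\big).$$
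By (1), the middle term is at most $C\theta^2(h_1k_1+h_2k_2)$. Put $h=\max\{|h_1|,|h_2|,|t|\}$. Then $|H|\le3\theta h$, and $h|G|\lesssim\theta\gamma_p(\xi,h)$ by (1). Therefore
$$\gamma_p(\xi,H)+|HG|\lesssim\theta^p\gamma_p(\xi,h)\lesssim\theta^p(h_1k_1+h_2k_2+|t|^p).$$
Integration completes the proof. □

From now on $\theta$ is fixed.

**Lemma 3.2.** *Let $M\ge1$ and $0<\sigma\le1$. Let $\hat x\in E$ and $g\in E^*$ satisfy $\|\hat x\|\le M$ and $\|g\|\le M\sigma\beta^\nu$. Put*
$$L(Q,P)=\Psi(Q,P)-\langle\hat x,P\rangle+\tfrac1p\|\hat x\|^p-\langle Q,g\rangle .$$
*If $L(Q,P)\le M$, then $\|\xi\|\le C_M$, $\|\zeta\|\le C_M\beta^\nu$ and $L(Q,P)\ge-C_M\sigma^2$.*

*Proof.* We have $L=D(\hat x,X)+W-\langle Q,g\rangle$, where $W=\Psi(Q,P)-\|P\|^q/q$.

Let $p>2$ and $y=\beta^\nu\|Q\|$. Then $L\ge D(\hat x,X)+y^2/2-M\sigma y$ and $\|\zeta\|=\beta^\nu y$. All three assertions follow.

Let $p\le2$, so that $\nu=0$. Since $\Psi\ge(\|P\|^q+\|Q\|^p)/(2q)$, we get $\|P\|,\|Q\|\le C_M$. The first two assertions follow from $|\xi|\le|X|$ and $|\zeta|\le|Q|^{p-1}$. Concavity of $s\mapsto s^{p/2}$ gives
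$$m^p-|X|^p\ge\tfrac p2m^{p-2}Q^2\ge\tfrac p2\gamma_p(X,Q).$$
So $W\ge\|Q\|^2/C_M$ by (4). Hence $L\ge\|Q\|^2/C_M-M\sigma\|Q\|$, which gives the third assertion. □

Next we regularize the problem. For $u\in E$ and $\varepsilon>0$, put
$$A_\varepsilon=A+\varepsilon(J_p-J_pu),\qquad B_\varepsilon=B+\varepsilon(J_p-J_pu),\qquad Fv=A_\varepsilon^{-1}v-B_\varepsilon^{-1}(-v).$$
If $x=A_\varepsilon^{-1}v$ and $x'=A_\varepsilon^{-1}v'$, then (3) and (4) give
$$\varepsilon\,d(x,x')^2\lesssim\langle x-x',v-v'\rangle,\tag{6}$$
$$\|x-x'\|^{p_+-1}\lesssim\varepsilon^{-1}\|v-v'\|\,(1+\|x'\|+\|x-x'\|)^{p_+-p}.\tag{7}$$
The same holds for $B_\varepsilon$. Thus $F:E^*\to E$ is monotone and continuous.

Let $T:E^*\to E$ be a nonempty finite sum of mappings $\eta\mapsto\varepsilon sJ_q((\eta-v)/r)$, where $s,r>0$ and $v\in E^*$. Then $F+T$ is strictly monotone and coercive. By Theorem 2.2 (ii) it has a unique zero $\hat v$. We put
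$$\hat x=A_\varepsilon^{-1}\hat v,\qquad\hat y=B_\varepsilon^{-1}(-\hat v),\qquad\text{so that}\quad\hat y-\hat x=T\hat v .$$

**Lemma 3.3.** *If $T\eta=\varepsilon sJ_q((\eta-v)/r)$ and $(z,w)\in Z$, then*
$$D(\hat x,u)+D(\hat y,u)+\frac{sr}q\Big\|\frac{\hat v-v}r\Big\|^q\le2D(z,u)+\frac{sr}q\Big\|\frac{w-v}r\Big\|^q .$$

*Proof.* Add the monotonicity inequality of $A$ at $\hat x,z$ and that of $B$ at $\hat y,z$. This gives
$$\langle\hat x-z,J_p\hat x-J_pu\rangle+\langle\hat y-z,J_p\hat y-J_pu\rangle+\varepsilon^{-1}\langle T\hat v,\hat v-w\rangle\le0 .$$
Now apply the gradient inequality to the convex functions $D(\cdot,u)$ and $\frac{sr}q\|(\cdot-v)/r\|^q$. □

Our basic iteration has data $u'\in E$, $v'\in E^*$, $r>0$, $\sigma\in(0,1]$ and a positive integer $N$. Put $\beta=\sigma^2/N$ and $\rho=r/(\sigma\beta^\nu)$. Starting from $Q_1=0$ and $P_1=J_pu'$, let
$$\begin{cases}\xi_i=\xi(Q_i,P_i),\qquad\eta_i=v'+\rho\,\zeta(Q_i,P_i),\\ x_i=(\rho J_p+A_\varepsilon)^{-1}(\rho J_p\xi_i+\eta_i),\\ y_i=(\rho J_p+B_\varepsilon)^{-1}(\rho J_p\xi_i-\eta_i),\\ Q_{i+1}=Q_i+\theta(y_i-x_i-T\eta_i),\\ P_{i+1}=P_i+\theta(J_px_i+J_py_i-2J_p\xi_i)\end{cases}\tag{8}$$
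for $i=1,\dots,N$. Each step makes one call to $A$ and one to $B$, with $\lambda=1/(\rho+\varepsilon)$. The *result* $(u'',v'')$ of (8) is defined by
$$[u'']^{p/2}=\frac1N\sum_{i=1}^N[x_i]^{p/2},\qquad v''=\frac1N\sum_{i=1}^N\eta_i .$$
By convexity, $d(u'',\hat x)^2\le N^{-1}\sum_id(x_i,\hat x)^2$.

**Lemma 3.4.** *For each $M\ge1$ there is $M'\ge M$, depending only on $p$ and $M$, with the following property. Suppose that*
$$\|\hat x\|\le M,\qquad D(\hat x,u')\le M\sigma^2,\qquad\|\hat v-v'\|\le Mr,\tag{9}$$
$$M'N\|T\eta\|^{p_-}\le\sigma^2\quad\text{whenever }\|\eta-v'\|\le M'r/\sigma.\tag{10}$$
*Then*
$$\frac1N\sum_{i=1}^N\Big(\varepsilon\,d(x_i,\hat x)^2+\langle T\eta_i-T\hat v,\eta_i-\hat v\rangle\Big)\le M'r\sigma^{2/p_+}N^{-\kappa}.$$

*Proof.* Define $L$ as in Lemma 3.2 with $g=(\hat v-v')/\rho$, and put $L_i=L(Q_i,P_i)$. Then $\|g\|\le M\sigma\beta^\nu$ and $L_1=D(\hat x,u')\le M\sigma^2$.

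Fix $i$ and apply Lemma 3.1 with $h_1=x_i-\xi_i$, $h_2=y_i-\xi_i$ and $t=T\eta_i$. We obtain
$$L_{i+1}-L_i\le\frac\theta\rho\langle y_i-x_i-t,\eta_i-\hat v\rangle+\theta\langle\xi_i-\hat x,k_1+k_2\rangle+\frac\theta2(e+\beta+\|t\|^{p_-}).$$
By (8), $a=\eta_i-\rho k_1\in A_\varepsilon x_i$ and $b=-\eta_i-\rho k_2\in B_\varepsilon y_i$. Expanding the right side below shows that
$$\langle y_i-x_i,\eta_i-\hat v\rangle+\rho\langle\xi_i-\hat x,k_1+k_2\rangle=-\rho e-\langle x_i-\hat x,a-\hat v\rangle-\langle y_i-\hat x,b+\hat v\rangle.$$
By monotonicity,
$$\langle x_i-\hat x,a-\hat v\rangle\ge\varepsilon\langle x_i-\hat x,J_px_i-J_p\hat x\rangle,$$
$$\langle y_i-\hat x,b+\hat v\rangle\ge\langle\hat y-\hat x,b+\hat v\rangle=-\langle T\hat v,\eta_i-\hat v\rangle-\rho\langle T\hat v,k_2\rangle.$$
Put $\Gamma_i=\varepsilon\langle x_i-\hat x,J_px_i-J_p\hat x\rangle+\langle T\eta_i-T\hat v,\eta_i-\hat v\rangle$; both terms are nonnegative. Combining the above relations and then using (2), we get
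$$\begin{aligned}L_{i+1}-L_i+\frac\theta\rho\Gamma_i&\le\theta\langle T\hat v,k_2\rangle-\frac\theta2e+\frac\theta2(\beta+\|T\eta_i\|^{p_-})\\&\le\beta+\|T\eta_i\|^{p_-}+C\int\gamma_p(\xi_i,T\hat v)\,d\mu.\end{aligned}\tag{11}$$

We claim that $L_i\le M\sigma^2+2(i-1)\beta$ for $i\le N+1$. Suppose that this holds for some $i\le N$. Lemma 3.2, with $M+2$ in place of $M$, gives $\|\xi_i\|\le C_M$ and $\|\eta_i-v'\|\le C_Mr/\sigma$. If $M'$ is large enough, (10) therefore applies to both $\eta_i$ and $\hat v$. By (4), the right side of (11) is then at most $\beta+C_M\beta/M'\le2\beta$. The claim follows by induction.

Lemma 3.2 now gives $L_{N+1}\ge-C_M\sigma^2$. Summing (11), we obtain $\sum_i\Gamma_i\le C_M\rho\sigma^2$. Since $\rho\sigma^2/N=r\sigma^{2/p_+}N^{-\kappa}$, the conclusion follows from (3), after enlarging $M'$. □

We now apply (8) repeatedly. Fix $\delta\in(0,1/(2p_+)]$ such that
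$$\delta p_+^2\big(2+p_-(q-1)\big)<p_--1/\kappa.\tag{12}$$
For $\Lambda\ge1$ and $0<\varepsilon<1$, put
$$K=\lceil p_+\log_2(1/\varepsilon)\rceil,\quad r_k=2^{-k},\quad s_k=r_k^\delta,\quad\sigma_k=s_k^{p_+},\quad N_k=\lceil(\Lambda s_k/\varepsilon)^{1/\kappa}\rceil .$$
Let $0\le l<K$ be an integer and $(u,v)\in E\times E^*$. The procedure $\mathcal P(\varepsilon,l,u,v)$ keeps $A_\varepsilon$ and $B_\varepsilon$ fixed and starts from $(u_l,v_l)=(u,v)$. For $k=l,\dots,K-1$, it runs (8) with data $(u_k,v_k,r_k,\sigma_k,N_k)$ and
$$T_k\eta=\varepsilon\sum_{i=l}^ks_iJ_q\Big(\frac{\eta-v_i}{r_i}\Big),$$
and denotes the result by $(u_{k+1},v_{k+1})$. Two more calls give the output $(x,a)\in A$, $(y,b)\in B$:
$$x=A_\varepsilon^{-1}v_K,\qquad a=v_K-\varepsilon(J_px-J_pu),$$
$$y=B_\varepsilon^{-1}(-v_K),\qquad b=-v_K-\varepsilon(J_py-J_pu).$$

**Lemma 3.5.** *There are $\Lambda$, $\varepsilon_0$ and $C_0$, depending only on $p$, such that the following holds for $0<\varepsilon\le\varepsilon_0$. The procedure makes at most $C(s_l/\varepsilon)^{1/\kappa}$ calls. If $\|u\|\le1$ and some $(z,w)\in Z$ satisfies $pD(z,u)\le r_l^2$ and $\|w-v\|\le r_l$, then*
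$$\|x-y\|+\|a+b\|\le C_0\varepsilon,\qquad d(x,u)^2+\|v_K-v\|\le C_0r_l.\tag{13}$$

*Proof.* For $k<K$ we have $r_k>\varepsilon^{p_+}$, and hence $s_k\ge\varepsilon$. So $N_k\le2(\Lambda s_k/\varepsilon)^{1/\kappa}$. Summing a geometric series bounds the number of calls.

Let $\hat v_k,\hat x_k,\hat y_k$ correspond to $T_k$, and put $\hat x_{l-1}=u$. We prove by induction on $k=l,\dots,K-1$ that
$$\|\hat v_k-v_k\|\le2r_k,\qquad d(\hat x_k,\hat x_{k-1})^2\le Cr_k,\tag{14}$$
$$\|v_{k+1}-\hat v_k\|\le r_k,\qquad d(u_{k+1},\hat x_k)^2\le r_k,\tag{15}$$
where $C$ does not depend on $\Lambda$.

(i) We prove (14). Let $k=l$. Since $r_l\le s_l$, Lemma 3.3 gives
$$D(\hat x_l,u)+\frac{s_lr_l}q\Big\|\frac{\hat v_l-v_l}{r_l}\Big\|^q\le s_lr_l\Big(\frac2p+\frac1q\Big).$$
As $2q/p+1=2q-1\le2^q$, we get (14).

Let $k>l$, and put $g=(\hat v_k-v_k)/r_k$ and $g'=(\hat v_{k-1}-v_k)/r_k$. By (15) for $k-1$, $\|g'\|\le2$. The mapping $F+T_{k-1}$ vanishes at $\hat v_{k-1}$ and equals $-\varepsilon s_kJ_qg$ at $\hat v_k$. So (6) and monotonicity yield
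$$d(\hat x_k,\hat x_{k-1})^2\lesssim s_kr_k\langle J_qg,g'-g\rangle\le s_kr_k\|g\|^{q-1}(2-\|g\|).$$
Hence $\|g\|\le2$, and (14) holds.

(ii) We verify the hypotheses of Lemma 3.4. By the triangle inequality for $d$,
$$d(\hat x_k,u)^2\lesssim r_l,\qquad d(\hat x_k,u_k)^2\lesssim r_k\le\sigma_k^2.\tag{16}$$
Thus (9) holds with some $M$ depending only on $p$. Let $M'$ be the corresponding constant.

For $l\le i<k$ we have $\|v_{i+1}-v_i\|\le3r_i$, and therefore $\|v_k-v_i\|\le6r_i$. Since $\sum_is_i\lesssim1$, it follows for every $Y>0$ that
$$\|T_k\eta\|\lesssim\varepsilon(Y+6)^{q-1}\quad\text{whenever }\|\eta-v_k\|\le Yr_k.\tag{17}$$
Taking $Y=M'/\sigma_k$, we see that (10) holds provided that
$$C\Lambda^{1/\kappa}\varepsilon^{p_--1/\kappa}\le\sigma_k^{2+p_-(q-1)}.$$
Since $\sigma_k\ge\varepsilon^{\delta p_+^2}$, (12) ensures this for all $\varepsilon\le\varepsilon_0(p,\Lambda)$.

(iii) We prove (15). The bound in Lemma 3.4 is at most $M'\varepsilon s_kr_k/\Lambda$. Every summand of $T_k$ is monotone. Applying (5) with $M=2$ and $\tau=1/2$ to the last one, we obtain
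$$\langle T_k\eta_i-T_k\hat v_k,\eta_i-\hat v_k\rangle\ge c\,\varepsilon s_kr_k\Big(\frac{\|\eta_i-\hat v_k\|}{r_k}-\frac12\Big),$$
where $c$ depends only on $p$. Consequently,
$$d(u_{k+1},\hat x_k)^2\le\frac{M'}\Lambda r_k,\qquad\|v_{k+1}-\hat v_k\|\le\Big(\frac12+\frac{M'}{c\Lambda}\Big)r_k .$$
We fix $\Lambda=\max\{M',2M'/c\}$ and then choose $\varepsilon_0$. This gives (15) and completes the induction.

(iv) Write $\hat x=\hat x_{K-1}$ and $\hat y=\hat y_{K-1}$. By (14), (16) and (17), $\|\hat x\|\lesssim1$ and $\|\hat y-\hat x\|\lesssim\varepsilon$. By (15), $\|v_K-\hat v_{K-1}\|\le2\varepsilon^{p_+}$. Since $p_+-p<p_+-1$, inequality (7) shows first that $\|x-\hat x\|\lesssim1$, and then that $\|x-\hat x\|\lesssim\varepsilon$. In the same way, $\|y-\hat y\|\lesssim\varepsilon$. Hence
$$\|x-y\|\lesssim\varepsilon,\qquad\|a+b\|=\varepsilon\|J_px+J_py-2J_pu\|\lesssim\varepsilon.$$
Finally, (6) gives $d(x,\hat x)^2\lesssim\varepsilon^{p_+}\le r_l$. Together with (16) and $\|v_K-v\|\le6r_l$, this proves (13). □

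We can now prove the main theorem.

**Theorem 3.6.** *Let $1<p<\infty$ and $E=L_p(\mu)$. There is a method with the following properties. Let $A,B\subset E\times E^*$ be maximal monotone with $(A+B)^{-1}0\ne\emptyset$. For each $n\ge2$, after at most $n$ calls in total, the method gives $(x_n,a_n)\in A$ and $(y_n,b_n)\in B$ such that:*

(a) *$(x_n,a_n)$ and $(y_n,-b_n)$ converge strongly to the unique minimizer $(z^\dagger,w^\dagger)$ on $Z$ of*
$$\Theta(z,w)=\tfrac2p\|z\|^p+\tfrac1q\|w\|^q.$$

(b) *$\|x_n-y_n\|+\|a_n+b_n\|=O(n^{-\kappa})$.*

(c) *If some $(z,w)\in Z$ has $\|z\|\le1$ and $\|w\|\le1$, then the residual in* (b) *is at most $Cn^{-\kappa}$ for all $n\ge2$, where $C$ depends only on $p$.*

*Proof.* The minimizer exists and is unique, since $Z$ is nonempty, closed and convex, and $\Theta$ is continuous, strictly convex and coercive.

(i) We first construct a strongly convergent sequence without a rate. Fix $\alpha$ with $1/p_-<\alpha<\kappa$. For each $N$, run (8) with
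$$\varepsilon=N^{-\alpha},\qquad T=\varepsilon J_q,\qquad u=u'=0,\qquad v'=0,\qquad r=\sigma=1,$$
and let $(\bar u_N,\bar v_N)$ be the result. By Lemma 3.3,
$$\tfrac1p\|\hat x\|^p+\tfrac1p\|\hat y\|^p+\tfrac1q\|\hat v\|^q\le\Theta(z^\dagger,w^\dagger).\tag{18}$$
Hence the pair $(\hat x,\hat v-\varepsilon J_p\hat x)\in A$, $(\hat y,-\hat v-\varepsilon J_p\hat y)\in B$ has residual $O(\varepsilon)$. As $N\to\infty$, all weak cluster points of $(\hat x,\hat v)$ therefore lie in $Z$, and $\limsup\Theta(\hat x,\hat v)\le\Theta(z^\dagger,w^\dagger)$. By weak lower semicontinuity, $(\hat x,\hat v)$ converges weakly to $(z^\dagger,w^\dagger)$ and both norms converge. Since $E$ and $E^*$ are uniformly convex, the convergence is strong.

By (18), condition (9) holds with $M$ depending only on $p$ and an upper bound for $\Theta(z^\dagger,w^\dagger)$. Since $\alpha p_->1$, condition (10) holds for $N\ge N_0(p,M)$. For such $N$, Lemma 3.4 gives
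$$\frac1N\sum_{i=1}^N\Big(d(x_i,\hat x)^2+\langle J_q\eta_i-J_q\hat v,\eta_i-\hat v\rangle\Big)\le M'N^{\alpha-\kappa}.$$
The right side tends to $0$. Using (5) with arbitrarily small $\tau$, we conclude that $(\bar u_N,\bar v_N)\to(z^\dagger,w^\dagger)$. Under the assumption of (c), we also get $\|\bar u_N\|\lesssim1$ for $N\ge N_0(p)$.

(ii) We define the method. It works in rounds $j=j_0,j_0+1,\dots$, where $j_0$ is large and depends only on $p$. In round $j$, put $\varepsilon=2^{-j}$ and $N=\lceil2^{j/\kappa}\rceil$. Compute $(\bar u_N,\bar v_N)$ as in (i), and let $R_j=\max\{1,\|\bar u_N\|\}$. For each $l=0,\dots,K-1$, apply
$$\mathcal P(\varepsilon,l,\bar u_N/R_j,\bar v_N)$$
to the operators $A(R_j\cdot)$ and $B(R_j\cdot)$. Say that $l$ is *accepted* if (13) holds for this run. This test involves only computed quantities.

The output of the round is that of the largest accepted index $l_j$, with $x$ and $y$ multiplied by $R_j$. If no index is accepted, we take the output of $\mathcal P(\varepsilon,0,0,0)$ for $A$ and $B$.

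The output at time $n$ is that of the last completed round. Before the first round is completed, we use two initial calls with $\lambda=1$ and $g=0$. Since $\sum_ls_l^{1/\kappa}\lesssim1$, the rounds up to $j$ make at most $C2^{j/\kappa}$ calls. So the last round $j$ completed at time $n$ satisfies $2^{-j}\lesssim n^{-\kappa}$.

(iii) Fix $l$. By (i), the hypotheses of Lemma 3.5 hold for all large $j$, with the solution $(z^\dagger/R_j,w^\dagger)$ of the rescaled problem. So $l$ is eventually accepted, and $l_j\to\infty$. The sequence $\{R_j\}$ is bounded. The first inequality in (13) now gives (b). The second shows that the output satisfies $x-\bar u_N\to0$ and $v_K-\bar v_N\to0$. Since $a-v_K=O(\varepsilon)$, assertion (a) follows from (i) and (b).

Under the assumption of (c) we have $R_j\lesssim1$, and Lemma 3.5 applies to $\mathcal P(\varepsilon,0,0,0)$. So the output of every round has residual at most $C2^{-j}$. For each initial call, monotonicity gives $\|x\|^p\le\|x\|^{p-1}+\|x\|+1$, and hence the initial residual is at most $C$. This proves (c). □

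## 4. Optimality of the rate

**Theorem 4.1.** *Let $1<p<\infty$ and $E=L_p[0,1]$. There is $c>0$, depending only on $p$, with the following property. For every $n\ge1$ and every deterministic method making at most $n$ calls, there are maximal monotone $A,B$, having a point $(z,w)\in Z$ with $\|z\|,\|w\|\le1$, for which the output $(x,a)\in A$, $(y,b)\in B$ satisfies*
$$\|x-y\|\ge c\,n^{-\kappa}.$$
*One can take $A$ to be a subdifferential and $B$ the normal cone of a closed affine subspace known to the method. The statement remains true if calls with $J$ in place of $J_p$ are also allowed.*

*Proof.* Put $N=n+1$. By a linear isometry we identify $E$ with $L_p(\Omega_0\cup\dots\cup\Omega_N)$, where the $\Omega_i$ are disjoint copies of $[0,1]$. We first construct a problem with $\|z\|\le R:=6N^{1/p_+}$, and rescale at the end.

(i) We define the operators. Let $\chi_1,\dots,\chi_N$ be distinct Rademacher functions, to be chosen below. Let $f_k$ be the copy of $\chi_k$ supported on $\Omega_0$. Define $f_k'$ and a base point $o$ as follows.

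- If $p>2$, then $f_k'$ is the copy of $\chi_k$ supported on $\Omega_k$. The function $o$ is $0$ on $\Omega_0$ and $2$ elsewhere.
- If $p\le2$, then $f_k'$ is the copy of $\chi_k$ supported on $\Omega_1$. The function $o$ is $2\sqrt N+2$ on $\Omega_0$ and $0$ elsewhere.

Put
$$z_k=o+f_k+f_k'+2\sum_{i<k}f_i'\quad(k\le n),\qquad z_N=o+f_N'+2\sum_{i<N}f_i'.$$
These points are affinely independent. On their convex hull, define
$$\Phi\Big(\sum_kt_kz_k\Big)=N^{-2}\sum_kk\,t_k\qquad\Big(t_k\ge0,\ \sum_kt_k=1\Big),$$
and put $\Phi=+\infty$ elsewhere. Let $A=\partial\Phi$, and let $B$ be the normal cone of $\{y:y=o\text{ on }\Omega_0\}$. The operator $B$ does not depend on the $\chi_k$.

Let $w=-N^{-1}\sum_{k\le n}f_k$. It is supported on $\Omega_0$, so $-w\in Bz_N$. For $k\le n$,
$$\Phi(z_N)+\langle z_k-z_N,w\rangle=0\le\Phi(z_k),$$
so $w\in Az_N$. Thus $(z_N,w)\in Z$. Moreover, $\|w\|\le1$ and $\|z_N\|\le R$.

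(ii) We choose the $\chi_k$ while running the method. Adding unused calls if necessary, we may assume that it makes exactly $n$ calls to $A$. Let $(\lambda_k,g_k)$ be the $k$-th of them. The Rademacher system is weakly null in $L_p$ and $L_q$. After this call is made, we can therefore choose $\chi_k$ so that
$$|\langle f_k,g_i\rangle|+|\langle f_k',g_i\rangle|\le\frac{\lambda_i}{2N^3}\qquad(i\le k).\tag{19}$$
We answer with the minimizer $x_k$ of
$$\tfrac1p\|x\|^p-\langle x,g_k\rangle+\lambda_k\Phi(x)\tag{20}$$
over the convex hull of $z_1,\dots,z_k$. This answer does not depend on later choices. After the method gives its output, we choose $\chi_N$ so that (19) holds for $k=N$ and all $i\le n$, and so that $|\langle x,f_N'\rangle|\le1/2$.

(iii) We show that every answer is correct, that is, $x_k$ minimizes (20) over all of $E$. As a function of the weights $t_j$, expression (20) is convex and differentiable. Its partial derivatives at $x_k$ are
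$$\partial_j=\langle z_j,J_px_k-g_k\rangle+\lambda_kjN^{-2}.$$
Since $x_k$ is optimal on the face spanned by $z_1,\dots,z_k$, it suffices to prove $\partial_j\ge\partial_k$ for $j>k$.

By (19), $|\langle z_j-z_k,g_k\rangle|\le\lambda_kN^{-2}$. On each piece $\Omega_i$, the function $J_px_k$ depends only on $\chi_1,\dots,\chi_k$. So it annihilates $f_i$ and $f_i'$ for $i>k$. Consequently,
$$\partial_j-\partial_k\ge\langle f_k'-f_k,J_px_k\rangle.$$
Let $t$ be the weight of $z_k$ in $x_k$. We have $x_k=Y+t\chi_k$ on $\Omega_0$, and $x_k=Y'+t\chi_k$ on the support of $f_k'$. Here $Y$ and $Y'$ depend only on $\chi_1,\dots,\chi_{k-1}$. Writing $\mathbb E$ for integration over $[0,1]$, we obtain by independence
$$\langle f_k'-f_k,J_px_k\rangle=\frac{p-1}2\int_{-t}^t\big(\mathbb E|Y'+s|^{p-2}-\mathbb E|Y+s|^{p-2}\big)\,ds.\tag{21}$$
Let $|s|\le t$. If $p>2$, then $|Y+s|\le1\le|Y'+s|$. If $p\le2$, then
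$$|Y+s|\ge2\sqrt N+1\ge\mathbb E|Y'+s|,$$
and we apply Jensen's inequality to the convex nonincreasing function $\tau\mapsto\tau^{p-2}$. In both cases (21) is nonnegative, as required.

For a call with $J$, replace $\|x\|^p/p$ in (20) by $\|x\|^2/2$. The same proof applies, because $Jx_k$ is a positive multiple of $J_px_k$.

(iv) The output $x$ belongs to the domain of $A$, so it is a convex combination $\sum_kt_kz_k$. We have $t_N=\langle x,f_N'\rangle\le1/2$, and $y=o$ on $\Omega_0$. By Khintchine's inequality,
$$\|x-y\|\ge\Big\|\sum_{k\le n}t_kf_k\Big\|\gtrsim\Big(\sum_{k\le n}t_k^2\Big)^{1/2}\ge\frac1{2\sqrt n}.$$
The number $R$ does not depend on the $\chi_k$. A method acting on $A(R\,\cdot)$ and $B(R\,\cdot)$ is therefore also a method acting on $A$ and $B$, and the construction applies to it. The rescaled problem has a solution in the unit balls, and its output satisfies $\|x-y\|\gtrsim n^{-1/2}/R\gtrsim n^{-\kappa}$. □

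## 5. Deduced results

The *metric resolvent* of $A$ associated with $J_p$ assigns to $\lambda>0$ and $x_0\in E$ the solution $x$ of
$$0\in J_p(x-x_0)+\lambda Ax .$$

**Theorem 5.1.** *Let $1<p<\infty$, and let a call now mean an evaluation of a metric resolvent of $A$ or $B$. Put $\kappa^*=\frac12+\frac1{\max\{q,2\}}$. Then Theorem 3.6 holds with $\kappa^*$ in place of $\kappa$ and with $\Theta(z,w)=\frac1p\|z\|^p+\frac2q\|w\|^q$. In $L_p[0,1]$, every deterministic method making at most $n$ such calls has residual at least $c(p)n^{-\kappa^*}$, with $c(p)>0$, on some problem having a point of $Z$ in the unit balls.*

*Proof.* On $E^*=L_q$, consider the maximal monotone operators $\tilde A=A^{-1}$ and $\tilde Bv=-B^{-1}(-v)$. Their primal-dual solutions are the points $(w,z)$ with $(z,w)\in Z$. The pair $(x,a)\in A$, $(y,b)\in B$ corresponds to $(a,x)\in\tilde A$, $(-b,-y)\in\tilde B$, which has the same residual. Moreover,
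$$J_qa+\lambda x=g\iff J_p(x-g/\lambda)+\lambda^{1-p}a=0 .$$
So the calls to $\tilde A$ in the sense of Section 3 are exactly the evaluations of metric resolvents of $A$. The same holds for $\tilde B$, up to a change of sign. Apply Theorems 3.6 and 4.1 in $L_q$. □

Since $\kappa=1$ exactly when $p\le2$, and $\kappa^*=1$ exactly when $p\ge2$, we obtain the following dichotomy.

**Theorem 5.2.** *Let $1<p<\infty$. Consider deterministic methods for pairs of maximal monotone operators in $L_p[0,1]$ that have a point of $Z$ in the unit balls. A worst-case residual $O(1/n)$ is attainable with $n$ evaluations of the resolvents $(J_p+\lambda A)^{-1}$ and $(J_p+\lambda B)^{-1}$ if and only if $p\le2$. It is attainable with $n$ evaluations of the metric resolvents associated with $J_p$ if and only if $p\ge2$.*

Finally, we apply Theorem 5.1 to convex feasibility.

**Theorem 5.3.** *Let $2\le p<\infty$, let $C_1,C_2\subset L_p(\mu)$ be closed convex sets with nonempty intersection, and let $u\in L_p(\mu)$. There is a method that gives $x_n\in C_1$ and $y_n\in C_2$ after at most $n$ metric projections onto $C_1$ and $C_2$, such that $\|x_n-y_n\|=O(1/n)$ and both sequences converge strongly to the point of $C_1\cap C_2$ nearest to $u$.*

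*Proof.* By translation we may assume that $u=0$. Let $A$ and $B$ be the normal cones of $C_1$ and $C_2$. Their metric resolvents are the metric projections. Since
$$(C_1\cap C_2)\times\{0\}\subset Z\subset(C_1\cap C_2)\times E^*,$$
the minimizer of $\Theta$ on $Z$ is $(z^\dagger,0)$, where $z^\dagger$ is the point of least norm in $C_1\cap C_2$. Theorem 5.1 gives the conclusion. □
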